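# Minimax limits for closed-loop continuous-time system identification with band-limited excitations and an unknown controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the controller is unknown, closed-loop identification relies on causality to separate the plant from the feedback path. Under band-limited excitation the discrete-time equivalents of both are non-causal, and this work determines what that costs. We consider scalar, exponentially stable loops with strictly proper plant and controller, driven by independent, unmeasured, band-limited Gaussian noises. Each loop is known only through bounds on its gain, roll-off, dead time and decay rate $\alpha$. The plant is identifiable. However, for a fixed sampling period $h$ and no dead time, the minimax mean square error of its frequency response *inside the excited band* decays as $(\log\log N)^{-2m}$, where $N$ is the sample size and $m$ is the roll-off order. We find the exact constant. A known dead time $\tau>0$ improves the error to $(\log N)^{-2\alpha\tau/\pi+o(1)}$. Both results follow from one formula involving the effective bandwidth $\pi/h+(2\alpha/\pi)\log\log N$. Near a rational loop, with $m=1$ and no dead time, the error decays only as a power of $\log N$ even if the plant is known up to one gain.

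## I. Introduction

Continuous-time models must often be obtained from samples of a plant that operates under feedback. For discrete-time loops with a delay and independent noise sources, the plant can be recovered from input and output data without knowing the controller [1], [2]. The direct prediction error method does so with a variance of order $n/N$ for $n$ parameters and $N$ samples [3]. The reason is that the plant and the controller act on opposite sides of lag zero.

This separation fails for band-limited signals. González, Rojas and Hjalmarsson [4] showed that a causal continuous-time system with a band-limited input has, in general, a two-sided discrete-time impulse response. They estimated it in open loop by non-causal least squares; see also [5] for later kernel-based work. In closed loop, the two-sided responses of the plant and the controller overlap at every lag.

The closest earlier result is due to Pintelon and Schoukens [6], who found that frequency-domain maximum likelihood on a restricted band requires the controller to be known or estimated. Their analysis is parametric. The distortion of causal relations by sampling has also been studied in econometrics [7] and neuroscience [8]. Ibragimov [9] considered the estimation of an entire spectral density *outside* an observed band, and [10], [11] quantify the instability of analytic continuation. To our knowledge, the best attainable accuracy for the plant *inside* the band has not been determined when the controller is unknown.

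For the class of stable Gaussian loops defined in Section II, our contributions are the following:

- We determine the minimax error of the in-band frequency response, with the exact constant when there is no dead time and the exact exponent otherwise. The sampling period may be fixed or decrease slowly with $N$, and the result holds near every interior point of the class.
- We show that the remaining uncertainty is asymptotically one-dimensional, and use this to construct an estimator that attains the limit.
- We prove that, near rational loops and for fixed $h$, a parametric plant model does not restore a polynomial rate if the controller and the noise filters remain non-parametric.

Section II describes the loop and the problem. Section III states the results, Section IV gives an example, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

Consider the feedback loop
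$$
y=Gu+He,\qquad u=-Cy+Fw, \tag{1}
$$
with plant $G$, controller $C$ and noise filters $H,F$. The unmeasured signals $e$ and $w$ are band-limited white noises:
$$
e(t)=\sum_{k\in\mathbb Z}e_k\,\mathrm{sinc}\Big(\frac{t-kh}{h}\Big),\qquad
w(t)=\sum_{k\in\mathbb Z}w_k\,\mathrm{sinc}\Big(\frac{t-kh}{h}\Big),
$$
where all $e_k,w_k$ are independent standard Gaussian variables. The *band* is $|\omega|\le\omega_B:=\pi/h$. We observe $\mathbf z_k=[y(kh),u(kh)]^\top$, $k=1,\dots,N$, in steady state. Up to a known scale, the same data arise from continuous-time white noises and ideal anti-aliasing filters.

Equation (1) reads $A[y,u]^\top=[e,w]^\top$, where
$$
A=\begin{bmatrix}1/H&-G/H\\ C/F&1/F\end{bmatrix}.
$$
We identify the loop with $A$, and write $G_A=-A_{12}/A_{11}$. The data have spectrum and covariances
$$
\Phi_A(\omega)=[A(i\omega)^*A(i\omega)]^{-1},\qquad
\Gamma_k(A)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_A(x/h)e^{ikx}\,dx .
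$$
For example, if $H=F=1$, the $(1,2)$ entry of $\Phi_A^{-1}$ is $\overline C-G$. Its Fourier coefficients are $h[c_{\rm BL}(-kh)-g_{\rm BL}(kh)]$, where $g_{\rm BL}$ and $c_{\rm BL}$ are the non-causal impulse responses of [4].

Fix $\alpha,L,\omega_0>0$, $M>1$, an integer $m\ge1$, and dead times $\tau_1,\tau_2\ge0$. Put $\tau=\tau_1+\tau_2$ and $\Pi=\{s:\operatorname{Re}s>-\alpha\}$. The class $\mathcal M$ consists of all $A$ that are analytic on $\Pi$, real for real $s$, and satisfy the following conditions.

**(A1)** $\|A(s)\|\le M$ and $\|A(s)^{-1}\|\le M$ on $\Pi$, and $|A_{11}(i\omega)|\ge1/M$ for $|\omega|\le\omega_0$.

**(A2)** On $\Pi$, $|A_{jj}(s)-1|\le M/|s|$ for $j=1,2$, and
$$
|A_{12}(s)|\le \frac{Le^{-\tau_1\operatorname{Re}s}}{|s|^m},\qquad
|A_{21}(s)|\le \frac{Le^{-\tau_2\operatorname{Re}s}}{|s|^m}.
$$

Thus $\alpha$ is a stability margin, $m$ is a lower bound on the relative degrees, and $L$ bounds the high-frequency gains. The noise filters are normalized to one at infinity.

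We call $A$ *interior* if it satisfies (A1) and (A2) with some $L_0<L$ and $M_0<M$. Every stable loop with stable, strictly proper rational $G,C$ and normalized, stable, inversely stable rational $H,F$ is interior for suitable constants. Neighborhoods in $\mathcal M$ refer to the norm $\|A\|_\infty=\sup_{\operatorname{Re}s\ge0}\|A(s)\|$.

**Proposition 2.1.** *The class $\mathcal M$ is compact. If $A,A'\in\mathcal M$ have the same spectrum on $[-\omega_0,\omega_0]$, then $A=A'$.*

The plant is therefore identifiable, and the question is one of accuracy.

**Problem 2.1.** Let $h$ be fixed or depend on $N$, with
$$
\omega_0\le\pi/h=o(\log N). \tag{2}
$$
For $\mathcal N\subseteq\mathcal M$, determine the behavior as $N\to\infty$ of
$$
\mathcal R_N(\mathcal N)=\inf_{\hat G}\sup_{A\in\mathcal N}\mathbb E_A\left\{\frac1{2\omega_0}\int_{-\omega_0}^{\omega_0}|\hat G(i\omega)-G_A(i\omega)|^2W_A(\omega)\,d\omega\right\}.
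$$
The infimum is over all estimators based on $\mathbf z_1,\dots,\mathbf z_N$, and
$$
W_A=\frac{|F|^2}{|H|^2|1+GC|^2}=\frac{|A_{11}|^4}{|\det A|^2}.
$$

**Remark 2.1.** The weight $W_A$ is the usual closed-loop signal-to-noise ratio. With this weight, the classical variance expression for a discrete-time model of high order $n$ is $n/N$ [3]. Since $M^{-8}\le W_A\le M^8$, the weight affects constants only.

## III. Attainable accuracy of frequency response estimation

Condition (2) is assumed from now on. Define
$$
\Omega_N=\frac\pi h+\frac{2\alpha}{\pi}\log\log N,\qquad
\delta(x)=\frac{Le^{-\tau x/2}}{(2x)^m},
$$
and let $\Lambda_N=\Omega_N-(4\alpha/\pi)\log\Omega_N$.

### A. Non-parametric plant

Call two loops in $\mathcal M$ *close* if their spectra differ by at most $N^{-1/25}$ in norm throughout the band. The first result describes the plants of close loops. Let
$$
V_A(\omega)=e^{-i(\tau_1-\tau_2)\omega/2}\,\frac{\det A(i\omega)}{A_{11}(i\omega)^2},
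$$
so that $|V_A|^2W_A=1$.

**Proposition 3.1.** *For every close pair $A,A'$ there is a real number $x\in[-1,1]$ such that*
$$
G_A(i\omega)-G_{A'}(i\omega)=2\delta(\Lambda_N)V_A(\omega)\,(x+o(1)),
$$
*uniformly over such pairs and over $|\omega|\le\omega_0$.*

The plausible plants thus lie near a line segment, and we estimate its midpoint. Let $\hat\Gamma_k=(N-k)^{-1}\sum_{j=1}^{N-k}\mathbf z_{j+k}\mathbf z_j^\top$ and
$$
\mathcal S=\{A\in\mathcal M:\ \|\hat\Gamma_k-\Gamma_k(A)\|<N^{-1/4}\ \text{ for }0\le k\le N^{1/8}\}.
$$
Choose $\tilde A\in\mathcal S$, form the real numbers $\xi_A=[G_A(0)-G_{\tilde A}(0)]/V_{\tilde A}(0)$, and set
$$
\hat G_N(i\omega)=G_{\tilde A}(i\omega)+\tfrac12\Big(\sup_{A\in\mathcal S}\xi_A+\inf_{A\in\mathcal S}\xi_A\Big)V_{\tilde A}(\omega). \tag{3}
$$
If $\mathcal S$ is empty, set $\hat G_N=0$. Since $\mathcal S$ is relatively open, the choice and the extrema can be taken in a fixed countable dense subset of $\mathcal M$, which makes (3) measurable.

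**Theorem 3.2.** *Let $\mathcal N$ be $\mathcal M$, or any fixed neighborhood in $\mathcal M$ of an interior loop. Then*
$$
\mathcal R_N(\mathcal N)=\delta\big((1+o(1))\,\Omega_N\big)^2, \tag{4}
$$
*and the estimator (3) attains (4). In particular, for fixed $h$,*
$$
\mathcal R_N(\mathcal N)=
\begin{cases}
(1+o(1))\,L^2\left(\dfrac{\pi}{4\alpha\log\log N}\right)^{2m}&\text{if }\tau=0,\\[3mm]
(\log N)^{-2\alpha\tau/\pi+o(1)}&\text{if }\tau>0.
\end{cases}
$$

**Remark 3.1.** For $m=1$, $\tau=0$ and fixed $h$, the sample size needed for a root mean square error $\epsilon\to0$ is
$$
N=\exp\exp\Big[(1+o(1))\frac{\pi L}{4\alpha\epsilon}\Big].
$$
Squaring the sample size adds only about $0.44\alpha$ to $\Omega_N$. Bandwidth is far more valuable. If (2) holds and $h\log\log N\to0$, then (4) equals $(1+o(1))L^2(h/2\pi)^{2m}$ for $\tau=0$, and $e^{-(\pi+o(1))\tau/h}$ for $\tau>0$.

**Remark 3.2.** The difficulty comes from the unknown controller. If $C$ is known, then
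$$
G=\frac{\Phi_{yu}+\overline C\,\Phi_{yy}}{\Phi_{uu}+\overline C\,\Phi_{uy}}
$$
at each frequency, so $G$ inherits the polynomial accuracy of an ordinary spectral estimate. This includes the open-loop case $C=0$. Knowing the noise filters does not help: the lower bound in (4) holds already on the subclass of $\mathcal M$ with $H=F=1$.

The intuition behind the double logarithm is as follows. Separating $G$ from $C$ is a spectral factorization, which involves the spectrum at all frequencies. The spectrum is analytic only in a strip. Along a strip, analytic continuation loses a fixed *fraction* of its correct digits per unit distance [10], and the data supply of the order of $\log N$ digits.

### B. Plant known up to a gain

A natural remedy would be to restrict the plant to a small model set. The next result treats an extreme version of this.

**Theorem 3.3.** *Let $m=1$ and $\tau=0$. Let $A_0$ be a rational interior loop with plant $G_0\not\equiv0$, and let $\mathcal N$ be any fixed neighborhood of $A_0$ in $\mathcal M$. Put*
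$$
\mathcal N_{\rm g}=\{A\in\mathcal N:\ G_A=\kappa G_0\text{ for some }\kappa\in[\tfrac12,2]\}.
$$
*There are constants $c_1,c_2>0$ such that, for all large $N$,*
$$
e^{-c_1\Omega_N}\le\mathcal R_N(\mathcal N_{\rm g})\le e^{-c_2\Omega_N}.
$$
*For fixed $h$, the risk thus lies between two negative powers of $\log N$.*

**Remark 3.3.** The lower bound carries over to every plant model structure that contains $\kappa G_0$ for $\kappa$ near one. It requires the controller and the noise filters to remain non-parametric. Our theorems do not cover the case where all four blocks have known finite orders.

## IV. An example

The mechanism can be seen at finite sample sizes. Take $H=F=1$ and
$$
G^\pm=C^\pm=\pm\tfrac14\phi,\qquad \phi(s)=1-\Big(\frac{s}{s+10\omega_B}\Big)^6 .
$$
The plants and controllers are strictly proper. Both loops are stable, since $|G^\pm C^\pm|\le1/4$ in the right half-plane.

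The two inverse spectra have the same diagonal entries $1+|\phi|^2/16$, and their $(1,2)$ entries are $\mp(\phi-\overline\phi)/4$. On the band we have $|\phi-1|\le10^{-6}$, so the spectra agree to a relative error of $10^{-6}$. The Kullback–Leibler divergence between the two data distributions is then at most $10^{-12}N$.

By Pinsker's inequality, with $N=10^{10}$ samples every method gets the *sign of the static gain* wrong with probability at least $0.46$ for one of the two loops. The lower bound in Theorem 3.2 replaces $\phi$ by an asymptotically extremal causal filter whose phase nearly vanishes on the band.

## V. Conclusions

The non-causality of band-limited equivalents limits every method of closed-loop identification with an unknown controller. For the class considered, the minimax in-band error is governed by the effective bandwidth $\pi/h+(2\alpha/\pi)\log\log N$. Longer records barely reduce it, whereas a wider band, a known dead time or a known controller do. The estimator that attains the limit uses the constants of the class, and we do not claim that it can be computed efficiently.

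## Appendix

Throughout, $N$ is large, $\Omega=\Omega_N$ and $\Lambda=\Lambda_N$. By (2), $\Omega\to\infty$ and $\Omega=o(\log N)$. The constants in $O(\cdot)$ and $\lesssim$, and the generic constant $c>0$, do not depend on $N$, on the frequency variables, or on the pair of loops considered. Every scalar transfer function constructed below is real on the real axis.

We use the two-constants theorem [12]. If an analytic function is bounded by $K$ in a domain and by $k\le K$ on part of its boundary, then it is bounded by $k^\mu K^{1-\mu}$, where $\mu$ is the harmonic measure of that part. The combination of a midpoint estimator with a two-point lower bound follows a standard pattern [13], [14].

### A. Pairs of loops

*Proof of Proposition 2.1.* By Montel's theorem, every sequence in $\mathcal M$ has a subsequence converging locally uniformly on $\Pi$, and the limit belongs to $\mathcal M$. By (A2), the convergence is uniform on $\operatorname{Re}s\ge0$.

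The function $\Psi_A(s)=A(-s)^\top A(s)$ is analytic for $|\operatorname{Re}s|<\alpha$, and equals $\Phi_A^{-1}$ on the imaginary axis. Equal spectra on an interval therefore give $\Psi_A=\Psi_{A'}$ in this strip. Hence $U=A'A^{-1}$ satisfies $U(s)=U(-s)^{-\top}$ there, and extends to a bounded entire function. Since $U(\infty)=I$, we obtain $U=I$. $\square$

Suppose that $A^\pm=(I\pm Z)\bar A$, and denote their plants by $G^\pm$. Direct multiplication gives
$$
\Phi_{A^+}^{-1}-\Phi_{A^-}^{-1}=2\bar A^*(Z+Z^*)\bar A\quad\text{on the imaginary axis}, \tag{5}
$$
$$
Z_{12}=\frac{A^+_{12}A^-_{11}-A^-_{12}A^+_{11}}{2\det\bar A},\qquad
G^--G^+=\frac{2Z_{12}\det\bar A}{A^+_{11}A^-_{11}}. \tag{6}
$$
The formula for $Z_{21}$ follows by exchanging the indices 1 and 2.

By Proposition 2.1, $\|A^+-A^-\|_\infty\to0$ uniformly over close pairs. For such a pair, $\bar A=(A^++A^-)/2$ therefore has a uniformly bounded inverse on $\operatorname{Re}s\ge0$. Equations (5) and (6) apply there with $Z=(A^+-A^-)(A^++A^-)^{-1}$.

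**Lemma A.1.** *There is a sequence $\varepsilon_N>0$, with $\varepsilon_Ne^{K\Omega}\to0$ for every fixed $K$, such that every close pair satisfies*
$$
|Z_{12}(i\nu)+Z_{21}(-i\nu)|\le\varepsilon_N\qquad\text{for }|\nu|\le\Lambda .
$$

*Proof.* Each entry $f$ of $\Psi_{A^+}-\Psi_{A^-}$ is $O(1)$ in the strip and $O(N^{-1/25})$ on the band. The map $z=\exp[\pi(-is-\omega_B)/(2\alpha)]$ takes the strip onto $\operatorname{Re}z>0$. It takes the segment $i[\omega_B-\omega_0,\omega_B]$ onto the fixed interval $[e^{-\pi\omega_0/(2\alpha)},1]$.

Let $\mu$ be the harmonic measure of this interval in the half-plane, extended by one on the interval. It is positive, continuous and superharmonic. Put $\ell(z)=\log|(z+1)/(z-1)|$. On the compact disc $\{\ell\ge1\}$ we have $\mu\ge c$, and outside it the minimum principle gives $\mu\ge c\ell$. Thus $\mu(z)\ge c/z$ for real $z>1$.

For $\omega_B<\nu\le\Lambda$, the image of $i\nu$ is at most $(\log N)/\Omega^2$. The two-constants theorem then gives $|f(i\nu)|\lesssim e^{-c\Omega^2}$. Negative frequencies follow by symmetry. By (5), we may take $\varepsilon_N$ to be a constant multiple of $N^{-1/25}+e^{-c\Omega^2}$. $\square$

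*Proof of Proposition 3.1.* Take $A^-=A$ and $A^+=A'$, and define
$$
a(s)=e^{(\tau_1-\tau_2)s/2}Z_{12}(s),\qquad b(s)=-e^{(\tau_2-\tau_1)s/2}Z_{21}(s).
$$
By Lemma A.1, $|a(i\nu)-b(-i\nu)|\le\varepsilon_N$ for $|\nu|\le\Lambda$. By (6) and (A2),
$$
|a(s)|,\ |b(s)|\le(1+O(1/\Lambda))\,Le^{-\tau\operatorname{Re}s/2}|s|^{-m}
\quad\text{for }\operatorname{Re}s\ge0,\ |s|\ge\Lambda. \tag{7}
$$

On the plane slit along $\{i\nu:|\nu|\ge\Lambda\}$, consider the zero-free analytic function
$$
D(s)=\frac{L\exp\big(-\frac\tau2\sqrt{s^2+\Lambda^2}\big)}{\big(\Lambda+\sqrt{s^2+\Lambda^2}\big)^m},
$$
with the principal square root. We have $|D|=L|s|^{-m}$ on the slits and $D\ge\delta(\Lambda)$ on $i[-\Lambda,\Lambda]$. Since $\operatorname{Re}\sqrt{s^2+\Lambda^2}\le|\operatorname{Re}s|+\Lambda$, both $a/D$ and $b/D$ are bounded in the right half-plane for each $N$.

The map $s=2\Lambda\zeta/(1-\zeta^2)$ takes the unit disc onto the slit plane, and
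$$
\operatorname{Re}s=2\Lambda\operatorname{Re}\zeta\,\frac{1-|\zeta|^2}{|1-\zeta^2|^2}.
$$
Set $X(\zeta)=a(s)/D(s)$ on the right half-disc and $X(\zeta)=b(-s)/D(s)$ on the left one. On each half-disc, $X$ is bounded, analytic, and continuous up to the boundary except possibly at $\pm1$. Its jump across the diameter is at most $\varepsilon_N/\delta(\Lambda)$. By (7), $|X|\le1+O(1/\Lambda)$ on the unit circle. Adding the Cauchy formulas for the two half-discs gives, for $\operatorname{Re}\zeta_0>0$,
$$
X(\zeta_0)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{X(\zeta)}{\zeta-\zeta_0}\,d\zeta
+O\Big(\frac{\varepsilon_N}{\delta(\Lambda)\operatorname{Re}\zeta_0}\Big). \tag{8}
$$

Let $\zeta_0$ correspond to $s_0=\sqrt{\varepsilon_N}+i\omega$, where $|\omega|\le\omega_0$. Then $|\zeta_0|=O(1/\Lambda)$ and $\operatorname{Re}\zeta_0\ge\sqrt{\varepsilon_N}/(3\Lambda)$, so the last term in (8) tends to zero. The integral term equals $X_0+O(1/\Lambda)$, where $X_0$ is the mean of $X$ on the circle. This mean is real by conjugate symmetry, and $|X_0|\le1+o(1)$.

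Moreover, $D(s_0)=\delta(\Lambda)(1+o(1))$. Cauchy's estimates for $A^\pm$ give $a(i\omega)=a(s_0)+O(\sqrt{\varepsilon_N})$. Hence $a(i\omega)=\delta(\Lambda)(X_0+o(1))$. The claim follows from (6), with $x$ the point of $[-1,1]$ nearest to $X_0$. $\square$

### B. Upper bound in Theorem 3.2

The spectra are uniformly bounded, so $\sum_k\|\Gamma_k(A)\|^2=O(1)$. The Gaussian fourth-moment formula then shows that each entry of $\hat\Gamma_k$ has variance $O(1/N)$ for $k\le N^{1/8}$. By Chebyshev's inequality, the true loop lies outside $\mathcal S$ with probability $O(N^{-3/8})$.

We next show that any $A,A'\in\mathcal S$ are close. On $[-\pi,\pi]$, the function $\Delta(x)=(\Phi_A-\Phi_{A'})(x/h)$ is bounded and has Lipschitz constant $O(\omega_B)$. Its Fourier coefficients are thus $O(\omega_B/|k|)$, and they have norm at most $2N^{-1/4}$ for $|k|\le N^{1/8}$. Parseval's identity and the Lipschitz bound give
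$$
\|\Delta\|_2^2\lesssim\omega_B^2N^{-1/8},\qquad
\|\Delta\|_\infty^3\lesssim\omega_B\|\Delta\|_2^2 .
$$
Therefore $\|\Delta\|_\infty\lesssim\omega_BN^{-1/24}=o(N^{-1/25})$.

Proposition 3.1 now gives, uniformly for $A,A'\in\mathcal S$,
$$
G_A-G_{\tilde A}=V_{\tilde A}\,[\xi_A+o(\delta(\Lambda))],\qquad
|\xi_A-\xi_{A'}|\le(2+o(1))\delta(\Lambda).
$$
Also $W_A|V_{\tilde A}|^2\to1$. If the true loop is in $\mathcal S$, the loss of (3) is therefore at most $(1+o(1))\delta(\Lambda)^2$. Otherwise it is $O(1)$. Since $N^{-3/8}=o(\delta(\Lambda)^2)$, the worst-case risk of (3) over $\mathcal M$ is at most
$$
(1+o(1))\,\delta(\Lambda)^2. \tag{9}
$$

### C. Lower bound in Theorem 3.2

The function $D$ is even, but its branch points lie on the imaginary axis. We need a substitute for its square root that is analytic on all of $\Pi$ and almost even on the band.

For $\operatorname{Re}z>0$, let $\rho(z)=\sqrt{z^2+\Omega^2}$. Then
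$$
\operatorname{Re}\rho\ge\operatorname{Re}z,\qquad
|\Omega+\rho|\ge\max(\Omega,|z|),\qquad
|\rho-z|\le\Omega\min(1,\Omega/|z|). \tag{10}
$$
The first inequality follows from $2(\operatorname{Re}\rho)^2=|\rho^2|+\operatorname{Re}\rho^2$. The others follow from $(\rho+\Omega)(\rho-\Omega)=z^2$ and $(\rho+z)(\rho-z)=\Omega^2$, because $\rho$ and $z$ lie in the same quadrant.

**Lemma A.2.** *There is an analytic function $r$ on $\Pi$ such that $|r(i\omega)-r(-i\omega)|\le1/N$ on the band, and*
$$
|r(s)-\rho(s+2\alpha)+2\alpha|\lesssim\sqrt\Omega\,\log\Omega\;\min(1,\Omega/|s|)\quad\text{on }\Pi. \tag{11}
$$

*Proof.* Let $\alpha_j=\alpha(1+j/\Omega)$ for $j=1,2$. On the strip $|\operatorname{Re}s|\le\alpha_1$, write $\nu=\operatorname{Im}s$ and define
$$
f(s)=\rho(2\alpha+s)-\rho(2\alpha-s),\qquad
\chi(s)=\exp\left(-\frac{2e^{\pi\Omega/(2\alpha)}}{\cos(\pi s/(2\alpha_2))}\right).
$$
For $|\nu|\le\Omega-1$, both values of $\rho$ have real part at least $\sqrt\Omega$, and their squares differ by $8\alpha s$. Thus $|f|\lesssim\sqrt\Omega$ there. For larger $|\nu|$, use $|\rho(z)|^2=|z-i\Omega||z+i\Omega|$. Altogether,
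$$
|f(s)|\lesssim\sqrt\Omega\,[1+(|\nu|-\Omega)_+].
$$

The cosine has positive real part and modulus at least $\sinh(\pi|\nu|/(2\alpha_2))$. We also have $\Omega/\alpha=(\Omega+2)/\alpha_2$, and $|1-e^{-v}|\le\min(2,|v|)$ for $\operatorname{Re}v\ge0$. It follows that $|1-\chi(s)|\lesssim e^{-c(|\nu|-\Omega)_+}$. Hence $q=(1-\chi)f$ is odd and satisfies
$$
|q(s)|\lesssim\sqrt\Omega\,e^{-c(|\nu|-\Omega)_+}.
$$

For $s\in\Pi$, put
$$
q_+(s)=\frac1{2\pi}\int_{\mathbb R}\frac{q(-\alpha_1+iv)}{s+\alpha_1-iv}\,dv .
$$
Cauchy's formula and the oddness of $q$ give $q(s)=q_+(s)-q_+(-s)$ for $|\operatorname{Re}s|<\alpha$. The denominator has real part at least $\alpha/\Omega$. Splitting the integral at $|v-\operatorname{Im}s|=\Omega$ yields $|q_+|\lesssim\sqrt\Omega\log\Omega$. For $|s|\ge4\Omega$, splitting at $|v|=|s|/2$ yields $|q_+|\lesssim\Omega^{3/2}/|s|$.

Now set $r(s)=\rho(s+2\alpha)-2\alpha-q_+(s)$. Then (11) holds, and $r(s)-r(-s)=\chi(s)f(s)$. Since $e^{\pi\Omega/(2\alpha)}=e^{\pi\omega_B/(2\alpha)}\log N$, we have $|\chi|\le N^{-2}$ on the band. This proves the remaining claim. $\square$

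Below we write $d=\sup_\Pi|r(s)-\rho(s+2\alpha)|$. By (11), $d=o(\Omega)$.

**Lemma A.3.** *Let $\mathcal N\subseteq\mathcal M$. If $A^\pm=(I\pm Z)\bar A\in\mathcal N$ and $\|Z+Z^*\|=O(1/N)$ on the band, then*
$$
\mathcal R_N(\mathcal N)\ge\frac{1-o(1)}{2\omega_0}\int_{-\omega_0}^{\omega_0}\tfrac14|G^+-G^-|^2\min(W_{A^+},W_{A^-})\,d\omega .
$$

*Proof.* By (5), the spectra differ by $O(1/N)$ on the band. The two $2N\times2N$ covariance matrices therefore differ by $O(1/N)$ in operator norm, and their eigenvalues lie in $[M^{-2},M^2]$. The Kullback–Leibler divergence is thus $O(1/N)$, so the total variation distance tends to zero. Integrate
$$
|\hat G-G^+|^2+|\hat G-G^-|^2\ge\tfrac12|G^+-G^-|^2
$$
against the smaller weight and the smaller of the two probability densities, and divide by two. $\square$

*Construction of the two loops.* Let $A_0$ be the interior loop of the theorem, with $A_0=I$ if $\mathcal N=\mathcal M$. Put
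$$
\bar A=I+(A_0-I)\frac{\beta}{s+\alpha+\beta}.
$$
The scalar factor has modulus at most one on $\Pi$, and $\bar A-A_0=O(1/\beta)$ uniformly there. We can therefore fix $\beta$ so large that $\bar A$ is interior and has a neighborhood contained in $\mathcal N$.

Fix $\theta\in(0,1)$, and define $A^\pm=(I\pm Z)\bar A$ with
$$
Z=\varphi(s)\begin{bmatrix}0&e^{(\tau_2-\tau_1)s/2}\\-e^{(\tau_1-\tau_2)s/2}&0\end{bmatrix},\qquad
\varphi(s)=\frac{\theta Le^{-\tau(r(s)+d)/2}}{(\Omega+r(s))^m}.
$$
Since $|s+2\alpha|\ge|s|$ on $\Pi$, (10) gives
$$
|Z_{12}(s)|\le(\theta+o(1))Le^{-\tau_1\operatorname{Re}s}\max(\Omega,|s|)^{-m},
$$
and likewise for $Z_{21}$ with $\tau_2$.

*Membership in $\mathcal N$.* We have $A^\pm\to\bar A$ uniformly on $\Pi$, so (A1) holds. The diagonal entries change by $O(\Omega^{-m}/|s|)$, so their bounds in (A2) hold. Finally,
$$
|s|^me^{\tau_1\operatorname{Re}s}|A^\pm_{12}|\le\frac{L_0\beta}{|s+\alpha+\beta|}+(\theta+o(1))L\min(1,|s|/\Omega)^m|\bar A_{22}|.
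$$
The right side is at most $L_0+o(1)$ for $|s|\le\sqrt\Omega$, and at most $\theta L+o(1)$ otherwise. The entry $A^\pm_{21}$ is treated in the same way. Hence $A^\pm\in\mathcal N$.

*The risk.* The function $v\mapsto e^{-\tau(v+d)/2}(\Omega+v)^{-m}$ has a uniformly bounded derivative on $\operatorname{Re}v\ge-d$. Lemma A.2 thus gives $\varphi(i\omega)-\varphi(-i\omega)=O(1/N)$ on the band, so Lemma A.3 applies. For $|\omega|\le\omega_0$ we have $r(i\omega)=\Omega+o(\Omega)$. Using (6),
$$
\mathcal R_N(\mathcal N)\ge(1-o(1))\min_{|\omega|\le\omega_0}|\varphi(i\omega)|^2\ge(\theta^2-o(1))\,\delta(\Omega+o(\Omega))^2. \tag{12}
$$

The function $\delta$ is continuous and decreasing, and $\delta(x/\theta)\le\theta\delta(x)$. Since $\Lambda/\Omega\to1$ and $\theta<1$ is arbitrary, (9) and (12) prove Theorem 3.2. For $A_0=I$, both loops have $H=F=1$, which proves the last claim of Remark 3.2. $\square$

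### D. Proof of Theorem 3.3

*Upper bound.* We claim that there is $c>0$ such that, for large $N$, the gains of every close pair in $\mathcal N_{\rm g}$ satisfy $|\kappa^+/\kappa^--1|\le e^{-c\Omega}$.

Suppose not. Then along a subsequence there are close pairs for which $t=(\kappa^+/\kappa^--1)/2$ is nonzero and $\log(1/|t|)=o(\Omega)$. By (6),
$$
a:=Z_{12}/t=A^-_{12}A^+_{11}/\det\bar A .
$$
Thus $|a|\le K$ on $\operatorname{Re}s\ge0$, for a constant $K$. By compactness we may assume that $A^\pm$ converge to a loop $A$, whose plant is a nonzero multiple of $G_0$. Then $a$ converges to $a_\infty=A_{12}A_{11}/\det A$. This limit vanishes at infinity but is not identically zero.

Put $b=-Z_{21}/t$. Lemma A.1 gives $|a(i\nu)-b(-i\nu)|\le\varepsilon_N/|t|\to0$ for $|\nu|\le\Lambda$. So $|b|\le K+1$ on $i[-\Lambda,\Lambda]$, while $b=O(1/|t|)$ in the right half-plane. For fixed $R$, the rest of the imaginary axis has harmonic measure $O(R/\Lambda)$ at points with $|s|\le R$. By the two-constants theorem, $|b|\le K+2$ on that half-disc for large $N$.

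As in (8), add the Cauchy formulas for $a(s)$ and $b(-s)$ on the two half-discs of radius $R$. The contribution of the diameter tends to zero. For $s,s'$ in the open right half-plane with $|s|,|s'|\le R/2$, we obtain
$$
|a_\infty(s)-a_\infty(s')|\le4(K+2)|s-s'|/R .
$$
Letting $R\to\infty$ shows that $a_\infty$ is constant, a contradiction.

Now estimate the plant by that of a member of $\mathcal S\cap\mathcal N_{\rm g}$, chosen from a countable dense subset of $\mathcal N_{\rm g}$, and by zero if there is none. By the claim and Appendix B, the risk is $O(e^{-2c\Omega}+N^{-3/8})$. This proves the upper bound.

*Lower bound.* Write $A=A_0$ and $\sigma(s)=\min(1,1/|s|)$, and put
$$
p=\frac{A_{11}A_{12}}{\det A},\qquad\gamma=\frac{A_{12}A_{21}}{\det A}.
$$
For $t>0$ and analytic functions $\psi,b$ on $\Pi$, define $A^\pm=(I\pm Z)\bar A$ by
$$
\bar A=\begin{bmatrix}\psi A_{11}&\psi A_{12}(1+t^2\gamma)\\A_{21}&A_{22}\end{bmatrix},\qquad
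Z=t\begin{bmatrix}0&\psi p\\-b&0\end{bmatrix}.
$$
The first row of $A^\pm$ is $\psi(1\pm t\gamma)\,[A_{11},\ (1\pm t)A_{12}]$. Therefore $G^\pm=(1\pm t)G_0$ exactly.

It suffices to construct, for each fixed $\eta>0$, functions such that
$$
|\psi-1|\le\eta\sigma\ \text{ and }\ |b|\le e^{K\Omega}\sigma\ \text{ on }\Pi,\qquad
b(-i\omega)=(\psi p)(i\omega)+O(1/N)\ \text{ on the band}, \tag{13}
$$
for some constant $K=K(\eta)$. Indeed, take $t=e^{-(K+1)\Omega}$. Then $\|A^\pm-A_0\|\le(O(\eta)+o(1))\sigma$ on $\Pi$, so $A^\pm\in\mathcal N_{\rm g}$ if $\eta$ is small. Lemma A.3 gives $\mathcal R_N(\mathcal N_{\rm g})\ge ct^2$, as required.

We first cancel the poles $s_1,\dots,s_n$ of $p$, listed with multiplicity. The function $p$ is rational, strictly proper, nonzero and bounded on $\Pi$. Hence $n\ge1$ and $\operatorname{Re}s_j<-\alpha$. Let
$$
\psi_0(s)=\prod_{j=1}^n\Big(1-\int_T^{T+1}e^{-v(s-s_j)}\,dv\Big).
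$$
For a large fixed $T$, we have $|\psi_0-1|\le\eta\sigma/2$ on $\Pi$. The $j$th factor vanishes at $s_j$, so $P=\psi_0p$ is entire. With $T'=n(T+1)$,
$$
|P(-s)|\lesssim e^{T'\operatorname{Re}s}\sigma(s)\quad\text{on }\Pi. \tag{14}
$$

We next offset this exponential growth. Let $E_\pm(s)=\exp[-(r(s)\pm s)/(50\Omega)]$. By (10) and (11), on $\Pi$ we have $|r(s)-s|\le2\Omega\min(1,\Omega/|s|)$ and $\operatorname{Re}(r(s)+s)\ge2\operatorname{Re}s-d$. Hence
$$
|1-E_-|\le\tfrac1{20}\min(1,\Omega/|s|),\qquad
|E_+|\le2\min\big(1,e^{-\operatorname{Re}s/(25\Omega)}\big). \tag{15}
$$
Take $J=\lceil25T'\Omega\rceil$ and the maximally flat polynomial [15]
$$
B(v)=\sum_{k=J}^{2J}\binom{2J}{k}v^k(1-v)^{2J-k}.
$$
The binomial theorem gives
$$
|1-B(v)|\le2^{-J}|1-v|\ \text{ if }|1-v|\le\tfrac1{10},\qquad
|B(v)|\le12^J|v|^J\ \text{ if }|v|\le2. \tag{16}
$$

Set $\psi=\psi_0B(E_-)$ and $b(s)=P(-s)B(E_+(s))$. By (15) and (16), $|B(E_-)-1|\le2^{-J}\Omega\,\sigma=o(1)\sigma$, which gives the first bound in (13). By (14)–(16), $|b|\lesssim24^J\sigma$, which gives the second.

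On the band, Lemma A.2 yields $E_+(-i\omega)=E_-(i\omega)+O(1/N)$. By (16) and Cauchy's estimate, $B'$ is bounded on $|1-v|\le1/15$, uniformly in $J$. Since $P$ is bounded on the imaginary axis, the last condition in (13) follows. $\square$
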